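\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mais}{\mathsf{MAIS}}
\newcommand{\gns}{\mathsf{GNSCUT}}
\newcommand{\bvl}{\beta_{\mathrm{VL}}}
\newcommand{\rcp}{r_{\mathrm{CP}}}
\newcommand{\Rco}{R^{\mathrm{CO}}}
\newcommand{\Rmu}{R^{\mathrm{MU}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On Approximating the GNS Cut for Multiple-Unicasts without Region Growing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Generalized Network Sharing (GNS) cut of an acyclic network with
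$k$ unicast sessions, in the form that allows source links to be cut.
Shanmugam, Asteris and Dimakis showed that an efficiently computable
vector-linear code with correlated sources comes within an $O(\log^2 k)$ factor
of this bound. Their proof relies on a region-growing algorithm for subset
feedback sets. We give a short proof of the full theorem that uses only linear
programming and the pigeonhole principle. By repeatedly halving a set of
terminals, we find a whole interval of distance thresholds that split the
terminals in a balanced way, and we cut at a uniformly random one.

We also give a direct proof of their separation theorem. On some networks with
$k$ large, the vector-linear rate changes by a factor of $k^{1-\delta}$, for any
fixed $\delta>0$, when the sources may be correlated or when one prime field is
replaced by another. For correlation we obtain the factor $k/4$, for all even
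$k$ and all finite fields at once.
\end{abstract}

\section{Introduction}

In the \emph{multiple-unicasts network coding problem}, $k$ sources share a
directed acyclic network, and each has a message for its own destination. No
efficient way to determine the best sum-rate is known, so one looks for upper
bounds. A prominent one is the \emph{GNS cut}~\cite{KTA,Kamath}, which is itself
hard to compute.

Shanmugam, Asteris and Dimakis~\cite{SAD}, building on~\cite{SD}, showed how to
approximate it. Join every destination back to its source, using the links that
feed that source. If these links may be cut, GNS cuts are exactly the feedback
edge sets of the resulting cyclic network. A fractional packing of its cycles
gives a code with correlated sources. Their main theorem~\cite[Thm.~5]{SAD} says
that the best cut and the best packing are within an $O(\log^2 k)$ factor of each
other. The difficulty lies in this factor, which they take from the
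sphere-growing algorithm of Even, Naor, Schieber and Sudan~\cite{ENSS}.

\vspace{\baselineskip}
\noindent\textbf{Our Contributions:}
\begin{enumerate}
\item We give a self-contained proof of that theorem
(Theorem~\ref{thm:main}), with an explicit constant and a deterministic
polynomial-time algorithm. The approximation factor comes from one pigeonhole
lemma and a one-line recurrence, both in Section~\ref{sec:approx}.

\item We reprove the separation theorem~\cite[Thm.~6]{SAD} from one matrix
identity and a standard rank estimate (Theorem~\ref{thm:sep}). The proof
in~\cite{SAD} goes through strong products, blowups, symmetrization over
automorphisms and the approximation theorem. We need none of these.
\end{enumerate}

The standard route to the factor $O(\log^2 k)$ is \emph{region
growing}~\cite{LR,GVY,KPRT,ENSS}; see~\cite{CJ} for a recent treatment of the
method in digraphs. One defines the volume of a ball, and adds a seed volume at
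its center so that the bound depends on $k$ rather than on the size of the
network. An exponential growth argument gives a radius at which the boundary is
small compared with the volume. Balls are then removed one by one, each boundary
is charged to the removed volume and its seed, and the procedure recurses inside
the balls. Randomized directed decompositions instead use geometric radii or a
schedule of sampling rates, and must control the associated failure
events~\cite{BNW,BFHL,Li}. Our proof has no volumes, seeds, growth estimate,
charging scheme or failure events. It only counts terminals, and it makes one cut
per recursive call. Finer region-growing arguments give the better factor
$O(\log k\log\log k)$~\cite{Seymour,ENRS}, which we do not recover.

The ingredients have precedents. Recursing on balanced cuts to find a feedback
set is due to Leighton and Rao~\cite{LR}. Cutting at a uniform threshold and
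comparing in-balls with out-balls are standard. The extremal halving argument is
adapted from Buci\'c and Montgomery~\cite[Prop.~8]{BM}, who use it to join a pair
of vertices by a short path in an undirected expander. Our observation is that,
applied to the lengths given by a linear program, this argument can replace
region growing entirely. We know of no earlier use of it for this purpose.

\section{Definitions}

We use the model of~\cite{SAD}. All fields are finite, and all cycles are
directed and simple.

\begin{definition}[\textbf{Multiple-Unicasts (MU) Network}]
An MU network $\cG$ is an acyclic directed multigraph with unit-capacity links
and $k\ge1$ pairs of nodes $s_i\neq t_i$. The source $s_i$ is the head of a set
$\cE_i$ of $\mathrm{mincut}(s_i,t_i)$ \emph{source links}, which have no tail.
We write $\cE$ for the set of all links, source links included, and $m=|\cE|$.
The head and tail of $e$ are $h(e)$ and $t(e)$. \hfill$\lozenge$
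\end{definition}

\begin{definition}[\textbf{Vector-Linear Network Code}]\label{def:code}
A \emph{relaxed-correlated} code over $\F$, of block length $N$ and joint source
entropy rate $r/N$, assigns to each link $e$ a vector $z_e\in\F^N$ that depends
linearly on a uniform message $x\in\F^r$. The vectors on the source links must
jointly determine $x$, and:
\begin{enumerate}
\item if $e$ is not a source link, $z_e$ is a linear function of the vectors
entering $t(e)$;
\item if $e\in\cE_i$, $z_e$ is a linear function of the vectors entering $t_i$.
\end{enumerate}
The code has \emph{independent sources} if the $k$ tuples $(z_e)_{e\in\cE_i}$
are mutually independent. \hfill$\lozenge$
\end{definition}

Let $\Rco(\cG;\F)$ be the supremum of the rates of these codes, and let
$\Rmu(\cG;\F)$ be the supremum over those with independent sources.

\begin{definition}[\textbf{Vector-Linear Index Code}]
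Each vertex of a digraph $G$ wants its own message in $\F^N$ and knows the
messages of its out-neighbors. An index code of rate $r/N$ is a list of $r$
linear combinations of the message coordinates from which every vertex can
linearly decode its message. The infimum of the rates over all fields is
$\bvl(G)$. \hfill$\lozenge$
\end{definition}

We write $\mais(G)$ for the largest number of vertices in an acyclic induced
subgraph of $G$. A \emph{fractional cycle packing} gives the cycles of $G$
nonnegative weights, with total at most $1$ through each vertex. The largest
total weight of a packing is $\rcp(G)$.

\section{Bounds on the Rate of an MU Network}

This section collects the elementary parts of the theorem. They are
known~\cite{BBJK,CASL,SD,SAD}, and we include direct proofs for completeness.

\subsection{From Networks to Cycles and Index Codes}

Form $\cG'$ from $\cG$ by giving every link of $\cE_i$ the tail $t_i$. Call the
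nodes $s_i,t_i$ \emph{terminals}; there are at most $2k$ of them. Since $\cG$ is
acyclic, every cycle of $\cG'$ uses a source link, and so \emph{contains two
distinct terminals}.

Let $G$ be the digraph on $\cE$ with an edge from $e$ to $e'$ whenever
$h(e')=t(e)$ in $\cG'$.\footnote{The opposite orientation works equally well.
It has the same $\mais$ and $\rcp$, and the two index coding arguments in
Appendix~\ref{app:easy} are then read backwards.}
Cycles of $G$ correspond to closed trails of $\cG'$, and every closed trail
contains a cycle. Therefore
\[
\tau \triangleq m-\mais(G)
\]
is the least size of a \emph{feedback edge set} of $\cG'$, that is, a set of
links meeting every cycle. Likewise, $\rcp(G)$ is the largest total weight of
cycles of $\cG'$ with weight at most $1$ through each link.

\begin{theorem}\label{thm:easy}
Over every field $\F$, there is a relaxed-correlated code for $\cG$ of rate
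$\rcp(G)$ and an index code for $G$ of rate $m-\rcp(G)$. Moreover,
$\Rco(\cG;\F)\le\tau$ and $\bvl(G)\ge m-\tau$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:easy}.
\end{IEEEproof}

\subsection{Relation to the GNS Cut Bound}

\begin{definition}[\cite{Kamath}]
A set $F$ of links is a \emph{GNS cut} if there is a permutation $\pi$ of $[k]$
such that $F$ meets every path from the $i$th source to the $j$th destination
whenever $\pi(i)\ge\pi(j)$. The least size of a GNS cut is denoted by
$\gns(\cdot)$. \hfill$\lozenge$
\end{definition}

As in~\cite{SAD}, source links are made available for cutting as follows. The
network $\widetilde\cG$ has new source nodes $\tilde s_1,\dots,\tilde s_k$, with
their own source links, and $\tilde s_i$ is the tail of every link of $\cE_i$.

\begin{theorem}[{\cite[Thm.~4]{SAD}}]\label{thm:gns}
A set $F\subseteq\cE$ is a GNS cut of $\widetilde\cG$ if and only if it is a
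feedback edge set of $\cG'$. Hence $\gns(\widetilde\cG)=\tau$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gns}.
\end{IEEEproof}

\section{Approximating the GNS Cut by Halving}\label{sec:approx}

It remains to bound $\tau$ in terms of $\rcp(G)$. Let $D$ be a directed
multigraph with link lengths $\ell_e\ge0$ and total length $\ell(D)$. For a set
$A$ of nodes, let $d(A,v)$ be the distance in $D$ from $A$ to $v$, and let
$B(A,\rho)=\{v: d(A,v)\le\rho\}$.

\begin{lemma}\label{lem:halving}
Let $L$ be an integer, and suppose that every cycle of $D$ is longer than $2L+2$.
Suppose that $n$ nodes of $D$ are terminals, where $2\le n\le 2^L$. Then there is
a set $S$ of nodes, containing between $n/3$ and $2n/3$ terminals, such that at
most $\ell(D)$ links leave $S$.
\end{lemma}

\begin{IEEEproof}
Write $\mu(S)$ for the number of terminals in $S$. Call a terminal $s$
\emph{light} if $\mu(B(\{s\},L+1))\le 2n/3$. The out-ball and the in-ball of
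radius $L+1$ at $s$ share only $s$, since a second common node would give a cycle
of length at most $2L+2$. So one of them has at most $\lceil n/2\rceil\le 2n/3$
terminals. Reversing all links does not affect the lemma, as we may complement
$S$. We may therefore assume that at least half of the terminals are light.

Take the largest $j\in\{0,\dots,L\}$ for which some set $A$ of light terminals
satisfies
\begin{equation}\label{eq:lower}
|A|\le 2^{L-j}\quad\text{and}\quad \mu(B(A,j))\ge n/3 .
\end{equation}
Such a $j$ exists, because the set of all light terminals works for $j=0$. Then
\begin{equation}\label{eq:upper}
\mu(B(A,j+1))\le 2n/3 .
\end{equation}
Indeed, if $j=L$, then $A$ is a single light terminal. If $j<L$, split $A$ into
two sets of size at most $2^{L-j-1}$. By the maximality of $j$, the ball of
radius $j+1$ around each has fewer than $n/3$ terminals, and $B(A,j+1)$ is the
union of these two balls.

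By \eqref{eq:lower} and \eqref{eq:upper}, the set $S=B(A,\rho)$ has the required
number of terminals for \emph{every} $\rho\in[j,j+1]$. Choose $\rho$ uniformly in
this interval. A link $e$ from $u$ to $v$ leaves $S$ only if
$d(A,u)\le\rho<d(A,u)+\ell_e$, which has probability at most $\ell_e$. Hence for
some $\rho$ at most $\ell(D)$ links leave $S$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $\cG$ be an MU network with $k$ sources and $m$ links, and let
$L=\lceil\log_2 (2k)\rceil$. Then
\begin{align*}
\rcp(G)&\le m-\bvl(G)\le m-\mais(G)\\
&\le (2L+3)\log_{3/2}(2k)\cdot\rcp(G)\\
&= O(\log^2 k)\cdot\rcp(G).
\end{align*}
Further, over every field there is a vector-linear relaxed-correlated code for
$\cG$ of rate exactly $\rcp(G)$. This code, with its block length written in
binary, can be computed in deterministic polynomial time. So can a GNS cut of
$\widetilde\cG$ that meets the upper bound.
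\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:easy} gives the first line and the code.

By linear programming duality, there are lengths $\lambda_e\ge0$, summing to
$\rcp(G)$, under which every cycle of $\cG'$ has length at least $1$. Put
$\ell=(2L+3)\lambda$. We show by induction that every induced subgraph $D$ of
$\cG'$ with $n\ge1$ terminals has a feedback edge set of size at most
$\ell(D)\log_{3/2}n$. The case $D=\cG'$ gives the second line.

If $n=1$, then $D$ is acyclic. Otherwise, delete the links leaving the set $S$
of Lemma~\ref{lem:halving}. Every remaining cycle lies inside $S$ or inside its
complement. Each side has between $1$ and $2n/3$ terminals, and their total
lengths add up to at most $\ell(D)$. Applying the induction hypothesis to both
sides, we delete at most
\[
\ell(D)+\ell(D)\log_{3/2}(2n/3)=\ell(D)\log_{3/2}n
\]
links in all.

The running time is checked in Appendix~\ref{app:time}.
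\end{IEEEproof}

\begin{remark}
The choice of $A$ and $j$ depends only on the distances between terminals. Links
are counted just once, in the last paragraph of the proof of
Lemma~\ref{lem:halving}. This is why no extra device is needed to keep $m$ out of
the approximation factor.
\end{remark}

\section{Price of Independence and of the Field}

The code of Theorem~\ref{thm:main} may have correlated sources. With independent
sources the rate can be much lower, and it can depend strongly on the field.

\begin{theorem}\label{thm:sep}
\emph{(i)} For every even $k$, there is an MU network $\cG$ with $k$ sources such
that, over every field $\F$,
\[
\Rmu(\cG;\F)\le2\quad\text{and}\quad\Rco(\cG;\F)\ge k/2 .
\]
\emph{(ii)} Fix distinct primes $p$ and $q$. For $k=2^n$ and $n\to\infty$, there
are MU networks $\cG$ with $k$ sources such that
\[
\Rmu(\cG;\F_p)\le k^{o(1)}\quad\text{and}\quad\Rmu(\cG;\F_q)\ge k^{1-o(1)} .
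\]
In both cases the ratio of the two rates exceeds $k^{1-\delta}$, for any fixed
$\delta>0$, once $k$ is large enough.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sep}.
\end{IEEEproof}

The network in part (i) does not depend on the field. By
Theorems~\ref{thm:easy} and~\ref{thm:gns}, the GNS cut, taken over all $k$
sessions together, can thus exceed the vector-linear sum-rate by a factor of
$k/4$ even for the best field. Whether such a gap exists was left open
in~\cite{SAD}.

\section{Conclusions}

The $O(\log^2 k)$ approximation of the GNS cut follows from linear programming
duality and the pigeonhole principle. One logarithm counts how often a set of
terminals can be halved, and the other is the depth of a balanced recursion. The
separation theorem does not depend on this approximation, and both of its parts
follow from one rank inequality.

\begin{thebibliography}{99}

\bibitem{KTA} S.~Kamath, D.~Tse, and V.~Anantharam, ``Generalized network sharing
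outer bound and the two-unicast problem,'' in \emph{Proc. NetCod}, 2011.

\bibitem{Kamath} S.~Kamath, ``A study of some problems in network information
theory,'' Ph.D. dissertation, UC Berkeley, 2013.

\bibitem{SAD} K.~Shanmugam, M.~Asteris, and A.~G. Dimakis, ``On approximating the
sum-rate for multiple-unicasts,'' arXiv:1504.05294, 2015.

\bibitem{SD} K.~Shanmugam and A.~G. Dimakis, ``Bounding multiple unicasts through
index coding and locally repairable codes,'' arXiv:1402.3895, 2014.

\bibitem{ENSS} G.~Even, J.~Naor, B.~Schieber, and M.~Sudan, ``Approximating minimum
feedback sets and multicuts in directed graphs,'' \emph{Algorithmica}, vol.~20,
1998.

\bibitem{LR} T.~Leighton and S.~Rao, ``Multicommodity max-flow min-cut theorems and
their use in designing approximation algorithms,'' \emph{J. ACM}, vol.~46, 1999.

\bibitem{GVY} N.~Garg, V.~V. Vazirani, and M.~Yannakakis, ``Approximate max-flow
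min-(multi)cut theorems and their applications,'' \emph{SIAM J. Comput.},
vol.~25, 1996.

\bibitem{KPRT} P.~N. Klein, S.~A. Plotkin, S.~Rao, and \'E.~Tardos, ``Approximation
algorithms for Steiner and directed multicuts,'' \emph{J. Algorithms}, vol.~22,
1997.

\bibitem{CJ} C.~Chekuri and R.~Jain, ``Node-weighted multicut in planar digraphs,''
arXiv:2601.20038, 2026.

\bibitem{BNW} A.~Bernstein, D.~Nanongkai, and C.~Wulff-Nilsen, ``Negative-weight
single-source shortest paths in near-linear time,'' in \emph{Proc. FOCS}, 2022.

\bibitem{BFHL} K.~Bringmann, N.~Fischer, B.~Haeupler, and R.~Latypov,
``Near-optimal directed low-diameter decompositions,'' arXiv:2502.05687, 2025.

\bibitem{Li} J.~Li, ``Simpler and faster directed low-diameter decompositions,''
arXiv:2505.10244, 2025.

\bibitem{Seymour} P.~D. Seymour, ``Packing directed circuits fractionally,''
\emph{Combinatorica}, vol.~15, 1995.

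\bibitem{ENRS} G.~Even, J.~Naor, S.~Rao, and B.~Schieber, ``Divide-and-conquer
approximation algorithms via spreading metrics,'' \emph{J. ACM}, vol.~47, 2000.

\bibitem{BM} M.~Buci\'c and R.~Montgomery, ``Towards the Erd\H{o}s--Gallai cycle
decomposition conjecture,'' arXiv:2211.07689, 2022.

\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with
side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{CASL} M.~A.~R. Chaudhry, Z.~Asad, A.~Sprintson, and M.~Langberg, ``On the
complementary index coding problem,'' in \emph{Proc. ISIT}, 2011.

\bibitem{ESG} S.~El~Rouayheb, A.~Sprintson, and C.~Georghiades, ``On the index
coding problem and its relation to network coding and matroid theory,''
\emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{Haemers} W.~Haemers, ``An upper bound for the Shannon capacity of a
graph,'' \emph{Colloq. Math. Soc. J\'anos Bolyai}, vol.~25, 1978.

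\bibitem{Blasiak} A.~Blasiak, ``A graph-theoretic approach to network coding,''
Ph.D. dissertation, Cornell University, 2013.

\bibitem{FW} P.~Frankl and R.~M. Wilson, ``Intersection theorems with geometric
consequences,'' \emph{Combinatorica}, vol.~1, 1981.

\bibitem{Alon} N.~Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica},
vol.~18, 1998.

\bibitem{LS} E.~Lubetzky and U.~Stav, ``Nonlinear index coding outperforming the
linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{Gopalan} P.~Gopalan, ``Constructing Ramsey graphs from Boolean function
representations,'' in \emph{Proc. CCC}, 2006.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:easy}}\label{app:easy}

Take an optimal packing of the cycles of $\cG'$ with rational weights $w_C$, and
let $N$ be a common denominator. Make $Nw_C$ copies of each cycle $C$, for a
total of $N\rcp(G)$ copies. Each link lies on at most $N$ copies, so every copy
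can reserve its own coordinate of $\F^N$ on each of its links.

\emph{The network code:} Give each copy a fresh coordinate of $x$, and place it
in all coordinates reserved by that copy. Put $0$ in unreserved coordinates. Each
reserved coordinate then repeats one on the preceding link of its cycle, which
gives both conditions of Definition~\ref{def:code}. Every cycle contains a source
link, so the source links determine $x$. The rate is $\rcp(G)$.

\emph{The index code:} For a copy of a cycle with $g$ links, let
$u_1,\dots,u_g$ be the reserved coordinates of the messages of these links.
Broadcast the $g-1$ differences $u_{i+1}-u_i$. Each vertex of $G$ on the cycle
knows the $u_i$ of the preceding link, and so learns all of them. Broadcast the
unreserved coordinates uncoded. Each copy saves one of $Nm$ transmissions, so the
rate is $m-\rcp(G)$.

\emph{The converse bounds:} Let $F$ be a feedback edge set of size $\tau$. Order
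$\cE\setminus F$ so that, for each $e$ in it, every link entering $t(e)$ in $\cG'$
belongs to $F$ or precedes $e$. In a network code, the vectors on $F$ determine
all other vectors in this order, and hence determine $x$. So $r\le N\tau$. In an
index code, set the messages of $F$ to zero. The broadcast then determines the
other $m-\tau$ messages in the same order. So $r\ge N(m-\tau)$. Neither bound
uses linearity. \qed

\section{Proof of Theorem~\ref{thm:gns}}\label{app:gns}

Define a digraph $J$ on $[k]$, with loops allowed, by putting $i\to j$ when
$\widetilde\cG-F$ has a path from $\tilde s_i$ to $t_j$. By definition, $F$ is a
GNS cut exactly when $J$ has a topological order, that is, when $J$ is acyclic.

Such a path consists of a link of $\cE_i$ followed by non-source links of $\cG$,
so in $\cG'-F$ it is a walk from $t_i$ to $t_j$. A cycle of $J$ therefore gives a
closed walk of $\cG'-F$. Conversely, breaking a cycle of $\cG'-F$ just before each
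source link gives paths of this form, and these make up a closed walk of $J$.
Thus $J$ is acyclic if and only if $\cG'-F$ is.

The new source links of $\widetilde\cG$ lie on none of these paths, so a smallest
GNS cut is contained in $\cE$. \qed

\section{Running Time in Theorem~\ref{thm:main}}\label{app:time}

\emph{The linear program:} Take nonnegative circulations $f_1,\dots,f_k$ in
$\cG'$ with $\sum_i f_i(e)\le1$ for each link $e$, and maximize
$\sum_i\sum_{e:\,h(e)=s_i}f_i(e)$. This program has polynomial size. A cycle
packing gives a solution of the same value, by assigning each cycle to one source
on it. Conversely, decompose each $f_i$ into at most $m$ weighted cycles and keep
those through $s_i$. This gives a packing of the same value. So in polynomial
time we obtain an optimal rational packing with at most $km$ cycles.

The dual program minimizes $\sum_e\lambda_e$ over $\lambda\ge0$ and node
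potentials $\phi_i$, subject to
\[
\lambda_e+\phi_i(t(e))-\phi_i(h(e))\ge\mathbf{1}[h(e)=s_i]
\quad\text{for all } i,e .
\]
Summing around a cycle through $s_i$ shows that its length is at least $1$. An
optimal dual solution thus supplies $\lambda$.

\emph{The code:} The least common denominator $N$ of the weights has
polynomially many bits. On each link, let the copies of a cycle $C$ reserve an
interval of $Nw_C$ consecutive coordinates. The endpoints of these at most $km^2$
intervals specify the code, including all encoding and decoding maps.

\emph{The cut:} In Lemma~\ref{lem:halving}, shortest-path computations give the
orientation and the light terminals. Start from $j=0$, with $A$ the set of all
light terminals. While $j<L$, split $A$ as evenly as possible. If one half
satisfies \eqref{eq:lower} for $j+1$, replace $A$ by it and increase $j$;
otherwise stop. The final pair satisfies \eqref{eq:upper}, since its proof uses
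only the failure of these two halves. Then try all the nested balls $B(A,\rho)$
with $\rho\in[j,j+1]$; there is at most one per node. The recursion makes fewer
than $2k$ splits, and its output is a GNS cut by Theorem~\ref{thm:gns}. \qed

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

We use the bottleneck network of~\cite{ESG,SAD}. For a simple undirected graph
$H$ on $[k]$, the network $\cG_H$ has a link $a\to b$, links $s_i\to a$ and
$b\to t_i$ for all $i$, and a link $s_j\to t_i$ whenever $i\sim j$ in $H$. Since
$\mathrm{mincut}(s_i,t_i)=1$, each source has one source link.

Part (a) of the next lemma is a form of Haemers' rank
argument~\cite{Haemers,Blasiak} that allows unequal message sizes. Part (b) is
the minrank code of~\cite{BBJK}.

\begin{lemma}\label{lem:rank}
Let $M\in\F^{k\times k}$ have all diagonal entries equal to $1$.

\emph{(a)} If $M_{ij}=0$ for all adjacent $i,j$, then
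$\Rmu(\cG_H;\F)\le\rank M$.

\emph{(b)} If $M_{ij}=0$ for all non-adjacent $i\ne j$, then
$\Rmu(\cG_H;\F)\ge k/\rank M$.
\end{lemma}

\begin{IEEEproof}
(a) Consider a code of block length $N$ and rate $r/N$ with independent sources.
Write the vector of source $i$ as $y_i\in\F^{r_i}$, in a basis of its range. By
independence, $(y_1,\dots,y_k)$ takes all values, and $r=\sum_i r_i$. The link
$a\to b$ carries a vector $\sum_j U_jy_j\in\F^N$, and decoding at $t_i$ has the
form
\[
y_i=V_i\sum_j U_jy_j+\sum_{j\sim i}W_{ij}y_j .
\]
Hence $V_iU_i=I$, and $V_iU_j=0$ for non-adjacent $i\ne j$. It follows that
\[
\diag(V_1,\dots,V_k)\,(M\otimes I_N)\,\diag(U_1,\dots,U_k)=I_r ,
\]
because the $(i,j)$ block on the left is $M_{ij}V_iU_j$. Taking ranks gives
$r\le N\rank M$.

(b) Let $N=\rank M$, and write $M=XY$ with $Y\in\F^{N\times k}$. Each source
sends one symbol $y_i\in\F$ on all its links. Node $a$ sends $Yy$, and $b$
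forwards it. Destination $t_i$ computes
$(My)_i=y_i+\sum_{j\sim i}M_{ij}y_j$ and subtracts the terms that it received
directly.
\end{IEEEproof}

\emph{Part (i):} Let $H$ be the perfect matching with edges $\{2i-1,2i\}$. Let
$M_{ij}=1$ if $i\equiv j\pmod 2$, and $M_{ij}=0$ otherwise. This matrix has rank
$2$, so $\Rmu(\cG_H;\F)\le2$ by Lemma~\ref{lem:rank}(a). Now give each matched
pair of sources one common symbol. Every destination receives its symbol directly
from the partner of its source, so $\Rco(\cG_H;\F)\ge k/2$.

\emph{Part (ii):} We use the two-prime construction of~\cite{FW,Alon,LS}, in its
form on the Boolean cube~\cite{Gopalan}. Identify $[k]$ with $\{0,1\}^n$, and let
$\Delta$ denote Hamming distance. Let $P\le p\sqrt n$ be the least power of $p$
that exceeds $\sqrt n$. Define $M^{(p)}$ over $\F_p$ by $M^{(p)}_{uv}=1$ if $P$
divides $\Delta(u,v)$, and $M^{(p)}_{uv}=0$ otherwise. Define $Q$ and $M^{(q)}$ in
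the same way from $q$.

To bound the rank, fix $u$, and let $\xi_l\in\{v_l,1-v_l\}$ be the indicator of
$u_l\ne v_l$. Since $(1-Z)^P=1-Z^P$ in $\F_p[Z]$,
\[
\prod_{l=1}^n(1-\xi_lZ)\equiv(1-Z)^{\Delta(u,v)\bmod P}\pmod{Z^P}.
\]
The right side has degree less than $P$, and its coefficients sum to
$M^{(p)}_{uv}$. On the left, the coefficient of $Z^i$ is a polynomial of degree at
most $i$ in $v$. So every row of $M^{(p)}$ is a polynomial of degree less than $P$
in $v$. Counting monomials gives
\[
\rank M^{(p)}\le(n+1)^{p\sqrt n}=k^{o(1)},
\]
and likewise $\rank M^{(q)}\le k^{o(1)}$.

Join $u\ne v$ in $H$ when $Q$ divides $\Delta(u,v)$. Lemma~\ref{lem:rank}(b),
applied to $M^{(q)}$, gives $\Rmu(\cG_H;\F_q)\ge k^{1-o(1)}$. For adjacent $u,v$
we have $0<\Delta(u,v)\le n<PQ$, so $P$ cannot also divide $\Delta(u,v)$.
Lemma~\ref{lem:rank}(a), applied to $M^{(p)}$, gives
$\Rmu(\cG_H;\F_p)\le k^{o(1)}$. \qed

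\end{document}
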